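\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\bth{\boldsymbol{\theta}}
\def\GG{\mathcal G}
\def\com{\mathrm{com}}
\def\free{\mathrm{free}}
\def\cen{\mathrm{cen}}

\begin{document}
\title{The Exact Worst-Case Risk of Learned Gaussian Mixture Priors for Sparse Sequence Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-group prior for $n$ normal means in which the weight at zero is $\textsf{Beta}(\alpha n,1)$ and the slab is a mixture of a fixed number $T\ge2$ of Gaussians. The slab is learned by maximizing the marginal likelihood or through a Cauchy-type hyperprior. We find the exact first-order worst-case risk of the posterior mean over vectors with at most $s$ nonzero entries bounded by $B$, when $s\to\infty$, $s=o(n)$ and $B^2\ge2\log(n/s)$. The risk attains the minimax value $2s\log(n/s)$ if and only if $B\le(n/s)^{\beta+o(1)}$. The exponent $\beta$ is $0$ for learned centers with a common learned variance, $T/2$ for learned centers with separate variances, and $(T-1)^2$ for separate variances with all centers held at zero. For a fixed common variance, we give a clustering condition that is necessary and sufficient for posterior risk of the minimax order. Finally, with separate variances and $T$ selected by BIC, the posterior mean is sharply minimax with no bound on the signals.
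\end{abstract}

\section{Introduction}

Suppose that we observe
\[
X_i=\theta_i^\ast+e_i,\qquad i=1,\dots,n,
\]
with independent standard normal errors, and that the mean vector lies in
\[
\Theta(s,B)=\big\{\bth\in\RR^n:\ \#\{i:\theta_i\neq0\}\le s,\ \max_i|\theta_i|\le B\big\}.
\]
Write $L=\log(n/s)$, $b=\log B$ and $\varepsilon_n=sL$. The set $\Theta(s,\infty)$ is the nearly black class. Its minimax squared error is $(2+o(1))\varepsilon_n$ when $s\to\infty$ and $s=o(n)$ \citep{DJHS}.

A two-group prior draws each $\theta_i$ from $w\delta_0+(1-w)g$, where $g$ is called the slab. A fixed Gaussian slab shrinks large signals too much \citep{JS,CV}. \citet{OL} proposed to avoid this with a mixture of $T$ Gaussians whose centers and weights come from the data. They obtained the rate $\varepsilon_n$ under two conditions. Their Condition~1 asks that the sum of squared distances from the true signals to the centers be $o(\varepsilon_n)$, and their Condition~2 bounds the weights from below. Their proof treats the centers and weights as nonrandom.

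We determine how far this proposal can be taken when the mixture is learned from the marginal likelihood. For fixed $T\ge2$, $B^2\ge2L$ and their Beta prior on $w$, Theorem~\ref{thm:main} gives the following first-order worst-case risks for the ordinary posterior mean.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Learned, besides the weights & Risk divided by $s$ & Sharply minimax iff\\
\hline
centers, one common variance & $2L+2b$ & $B\le(n/s)^{o(1)}$\\
centers, separate variances & $\max\{2L,\frac{2L+4b}{T+1}\}$ & $B\le(n/s)^{T/2+o(1)}$\\
separate variances, centers at $0$ & formula \eqref{eq:cen} & $B\le(n/s)^{(T-1)^2+o(1)}$\\
\hline
\end{tabular}
\end{center}

\noindent Thus no fixed $T$ works on the whole nearly black class. Moreover, learning the centers never lowers the first-order worst-case risk, and for very large signals it raises that risk by a factor of order $T$. Theorem~\ref{thm:fixed} treats the fixed common variance used by Ouyang and Liang, and shows exactly how much their conditions can be weakened. Theorem~\ref{thm:bic} shows that with separate variances and $T$ chosen by BIC, both conditions can be dropped and the constant $2$ is attained.

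Section 2 states the results for fixed $T$, and Section 3 covers the posterior formulas and the choice of $T$. The proofs follow the discussion in Section 4. The closest earlier work falls into three groups.

\begin{itemize}
\item \citet{GF} fit the variance of one Gaussian slab by marginal likelihood. \citet{M} and \citet{ZB} fit finite mixtures, and the latter suggest BIC for the number of components. The procedures below are versions of theirs, with a Beta prior on $w$. We know of no earlier evaluation of their worst-case risk over sparse classes.

\item \citet{JS}, \citet{CV} and \citet{CM} prove minimax rates for fixed heavy-tailed slabs. The lower bounds in the last two papers also concern a fixed slab. The failure found here has a different cause: the likelihood spends all the components on large signals, so that moderate ones are set to zero. \citet{MW} and \citet{BN} use a separate Gaussian centered at each observation. The fractional posterior and the Beta prior used here follow \citet{MW}.

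\item \citet{JZ} and \citet{IK} learn the whole mixing distribution, by maximum likelihood and by a Dirichlet process respectively. There the number of components is not fixed. \citet{RS} show, for other priors, that likelihood tuning and hyperpriors give the same contraction rates. In our problem the two also share the leading constant of the risk.
\end{itemize}

\section{Main Results}

We write $X^n=(X_1,\dots,X_n)$, $\EE$ for expectation under $\bth^\ast$, and $\EE_Q$ for expectation under a posterior $Q$. Positive constants $c,C$ may change from line to line and depend only on quantities held fixed as $n\to\infty$. All bounds are for sufficiently large $n$.

Given a slab $g=\sum_{t=1}^Tw_t\textsf N(m_t,\sigma_t^2)$ with $\sigma_t\ge0$, let $\Pi_g$ be the prior
\[
w\sim\textsf{Beta}(\alpha n,1),\qquad \theta_i\mid w\ \overset{\rm iid}{\sim}\ w\delta_0+(1-w)g .
\]
Its fractional marginal likelihood and posterior are
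\[
M(g)=\int e^{-\kappa\|X^n-\bth\|^2/2}\,\Pi_g(d\bth),\qquad
Q_g(d\bth)=\frac{e^{-\kappa\|X^n-\bth\|^2/2}\,\Pi_g(d\bth)}{M(g)} .
\]
The choice $\kappa=1$ gives the ordinary posterior. We consider four families of slabs, each with unrestricted weights:
\begin{itemize}
\item $\GG_T^{\free}$, with unrestricted centers and variances;
\item $\GG_T^{\com}$, with $\sigma_1=\dots=\sigma_T$;
\item $\GG_T^{\cen}$, with $m_1=\dots=m_T=0$;
\item $\GG_T^{\sigma}$, with every $\sigma_t$ equal to a fixed $\sigma\ge0$, as in \citet{OL}.
\end{itemize}

\begin{condition}\label{A}
The numbers $\alpha>0$ and $\kappa\in(0,1]$ are fixed, $s=s_n\to\infty$, and $s=o(n)$.
\end{condition}

\begin{condition}\label{B}
For a family $\GG$, the posterior $Q$ is obtained in one of two ways.
\begin{enumerate}
\item[(i)] Empirical Bayes: $Q=Q_{\hat g}$ for a measurable $\hat g\in\GG$ with $M(\hat g)\ge\frac12\sup_{\GG}M$.
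\item[(ii)] Hierarchical Bayes: $Q(dg,d\bth)\propto M(g)Q_g(d\bth)\Lambda(dg)$. Under the hyperprior $\Lambda$, the weights are uniform on the simplex, the free centers are standard Cauchy, and the free standard deviations are standard half-Cauchy, all independently.
\end{enumerate}
\end{condition}

Neither procedure uses $s$ or $B$. In both cases we write $\hat\bth=\EE_Q\bth$.

The analysis rests on a clustering problem. Fix a set $S$ of exactly $s$ indices containing the support of $\bth^\ast$. Let $Z_i\in\{0,\dots,T\}$ label the component that generates $\theta_i$, with $0$ for the point mass. Put $\tau_t=1+\kappa\sigma_t^2$, and charge an observation $x$ the cost
\[
c_0(x)=\kappa x^2,\qquad c_t(x)=2L+\log\tau_t+\kappa(x-m_t)^2/\tau_t\quad(t\ge1)
\]
for carrying each label. For $z\in\{0,\dots,T\}^S$ define
\[
H(z,g)=\sum_{i\in S}c_{z_i}(X_i),\qquad H_\ast=\min_{z,\ g\in\GG}H(z,g),\qquad \Delta(z,g)=H(z,g)-H_\ast .
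\]
This is a penalized form of the classification likelihood of \citet{SS}. Although the procedures do not know $S$, their posteriors nearly minimize $H$.

\begin{lemma}\label{lem:cost}
Fix $T$ and assume Conditions \ref{A} and \ref{B}, with $\GG$ one of $\GG_T^\com$, $\GG_T^\free$, $\GG_T^\cen$. For $B\ge1$, uniformly over $\Theta(s,B)$,
\[
\EE\,\EE_Q\Delta(Z_S,g)\le C(s+b).
\]
For empirical Bayes the bound is $Cs$, uniformly over $\Theta(s,\infty)$, and it also holds for $\GG_T^\sigma$.
\end{lemma}

The worst-case risk is then governed by how much signal a nearly optimal clustering can leave at the point mass. For the three families, the answer per signal is
\[
\rho_\com=2L+2b,\qquad \rho_\free=\max\Big\{2L,\ \frac{2L+4b}{T+1}\Big\},
\]
\begin{equation}\label{eq:cen}
\rho_\cen=
\begin{cases}
2L,& b\le(T-1)^2L,\\[4pt]
\dfrac{2(L+b)^2}{\big\{(T-1)\sqrt b+\sqrt{b-T(T-2)L}\,\big\}^2},& b>(T-1)^2L .
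\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Fix $T\ge2$. Let $\GG$ be $\GG_T^\com$, $\GG_T^\free$ or $\GG_T^\cen$, and let $\rho$ be the corresponding quantity above. Assume Conditions \ref{A} and \ref{B}. For every sequence $B=B_n$ with $\sqrt{2L/\kappa}\le B<\infty$,
\[
\sup_{\bth^\ast\in\Theta(s,B)}\EE\|\hat\bth-\bth^\ast\|^2=(1+o(1))\,\frac{s\rho}{\kappa}.
\]
The supremum of the posterior risk $\EE\,\EE_Q\|\bth-\bth^\ast\|^2$ is $O(s\rho)$, and is $(1+o(1))s\rho/\kappa$ if $\kappa<1$. For every $\gamma>0$,
\[
\sup_{\bth^\ast\in\Theta(s,B)}\EE\,Q\big(\|\bth-\bth^\ast\|^2>(1-\gamma)s\rho/\kappa\big)\to1 .
\]
\end{theorem}

The proof also shows that $\rho_\cen\le\rho_\free\le\rho_\com$. When $b/L\to\infty$, these are asymptotic to $2b/T^2$, $4b/(T+1)$ and $2b$.

The excess over $2L$ arises because likelihood and squared error value a component differently. Moving a tight group of large signals from a wide component to its own narrow one lowers $H$ by about $2b$ per signal, but lowers the squared error by only $O(1)$ per signal. The likelihood will give up the moderate signals in exchange for this gain. Free centers allow more groups to compete for components in this way.

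With a fixed variance, the restriction on $\bth^\ast$ is much stronger. Put $m_0=0$ and
\[
W_T(\bth^\ast)=\min_{m_1,\dots,m_T}\ \sum_{i=1}^n\ \min_{0\le t\le T}(\theta_i^\ast-m_t)^2 .
\]

\begin{theorem}\label{thm:fixed}
Fix $T$ and $\sigma$, assume Condition \ref{A}, and let $\bth^\ast\in\Theta(s,\infty)$. The empirical Bayes posterior for $\GG_T^\sigma$ satisfies
\[
\EE\,\EE_Q\|\bth-\bth^\ast\|^2\le C\{\varepsilon_n+W_T(\bth^\ast)\}.
\]
Conversely, if $W_T(\bth^\ast)/\varepsilon_n\to\infty$, then $\EE\,Q_g(\|\bth-\bth^\ast\|^2\le K\varepsilon_n)\to0$ for every $K$ and every data-dependent choice of $g\in\GG_T^\sigma$.
\end{theorem}

So Condition~1 of \citet{OL} can be weakened to $W_T(\bth^\ast)=O(\varepsilon_n)$ and no further. The centers may be estimated, and their Condition~2 is not needed.

\section{Implementation}

\subsection{Posterior Computation}

Put $u=1-w$ and
\[
h_t(x)=\frac{w_t}{\sqrt{\tau_t}}\,e^{-\kappa(x-m_t)^2/(2\tau_t)},\qquad h=\sum_{t\ge1}h_t\le1,
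\]
\[
\ell_i=\int e^{\kappa\theta X_i-\kappa\theta^2/2}g(d\theta)=e^{\kappa X_i^2/2}h(X_i).
\]
Under $Q_g$, the density of $u$ is proportional to
\begin{equation}\label{eq:u}
\alpha n(1-u)^{\alpha n-1}\prod_{i=1}^n(1-u+u\ell_i),
\end{equation}
and the integral of \eqref{eq:u} is $e^{\kappa\|X^n\|^2/2}M(g)$. Given $u$, the coordinates are independent, with laws
\begin{equation}\label{eq:cond}
\frac{(1-u)\delta_0(d\theta)+u\,e^{\kappa\theta X_i-\kappa\theta^2/2}g(d\theta)}{1-u+u\ell_i}.
\end{equation}
Given $Z_i=t\ge1$, the coordinate $\theta_i$ is normal with mean $X_i-(X_i-m_t)/\tau_t$ and variance $\sigma_t^2/\tau_t\le1/\kappa$. For a given slab, both $M(g)$ and the posterior mean therefore require only one-dimensional integrals.

\subsection{Selecting the Number of Components}

With separate variances, the excess risk in Theorem~\ref{thm:main} disappears once the likelihood can buy an extra component at a small price.

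\begin{theorem}\label{thm:bic}
Assume Condition \ref{A}, and let $\GG_T$ be $\GG_T^\free$ or $\GG_T^\cen$. Let $0<\nu_n=o(\varepsilon_n)$. Suppose that $(\hat T,\hat g)$ maximizes $\log M(g)-\nu_nT$ over $T\ge1$ and $g\in\GG_T$, to within $\log2$. Then the mean $\hat\bth$ of $Q_{\hat g}$ satisfies
\[
\sup_{\bth^\ast\in\Theta(s,\infty)}\EE\|\hat\bth-\bth^\ast\|^2=(1+o(1))\,\frac{2\varepsilon_n}{\kappa}.
\]
\end{theorem}

Since $\log n=L+\log s=o(\varepsilon_n)$, any fixed positive multiple of $\log n$ is an admissible penalty, including that of BIC. With $\kappa=1$, this estimator is sharply minimax on the whole nearly black class without knowing $s$.

\section{Conclusions and Discussions}

For a likelihood-fitted mixture with a fixed number of components, the range of signals that can be handled depends mainly on the variances. With one common variance, extra components leave the first-order worst-case risk unchanged. With separate variances, the exponent of the admissible range grows linearly in $T$ if the centers are learned and quadratically if they are held at zero. These are worst-case statements. They are compatible with the gains that \citet{OL} report on clustered signals.

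Our empirical Bayes results concern nearly global maximizers, and all our results use the Beta prior on $w$. They do not cover an unpenalized estimate of $w$, or the local optima returned by EM and variational algorithms.

\section*{Proofs}

\subsection*{Two Auxiliary Lemmas}

Condition \ref{A} is assumed throughout. In this subsection no constant depends on $g$, $T$ or $\bth^\ast$.

Let $p_i=Q_g(Z_i\ne0)$ and $\omega=\EE_{Q_g}\{u/(1-u)\}$. Given that exactly $J$ labels are nonzero, $u$ is $\textsf{Beta}(J+1,\alpha n+n-J)$. Hence
\begin{equation}\label{eq:beta}
1+\sum_ip_i=(\alpha n+n+1)\,\EE_{Q_g}u,\qquad \omega\le\frac{1+\sum_ip_i}{\alpha n-1}\le C.
\end{equation}
If $y=|\theta|-2|x|>0$, then $\theta x-\theta^2/2\le-y^2/2$. By \eqref{eq:cond}, the first two posterior moments of $(|\theta_i|-2|X_i|)_+$ are therefore at most $C\omega$. Thus
\begin{equation}\label{eq:moments}
p_i\le\omega e^{\kappa X_i^2/2}h(X_i),\qquad
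\EE_{Q_g}|\theta_i|\le2p_i|X_i|+C\omega,\qquad
\EE_{Q_g}\theta_i^2\le8p_iX_i^2+C\omega .
\end{equation}
The last two bounds also hold for a mixture of the $Q_g$, with $p_i$ and $\omega$ averaged over $g$.

Define $f_0(x)=e^{-\kappa x^2/2}$, $f_t=e^{-L}h_t$ for $t\ge1$, and
\[
F(g)=\prod_{i\in S}\sum_{t\ge0}f_t(X_i),\qquad \widetilde M(g)=M(g)\prod_{i\notin S}e^{\kappa X_i^2/2}.
\]
The next lemma holds for all slabs simultaneously, which is what allows the slab to depend on the data.

\begin{lemma}\label{lem:unif}
There is a random variable $\hat k\ge s$ with $\EE\,\hat k1\{\hat k>s\}\le C/s$ such that, for all finite Gaussian mixtures $g$ and all label vectors $z$,
\begin{gather}
n\omega+\sum_ip_i\le C\hat k,\label{eq:size}\\
\widetilde M(g)\ge e^{-Cs}F(g),\qquad
\widetilde M(g)\,Q_g(Z_S=z)\le e^{C\hat k}\prod_{i\in S}f_{z_i}(X_i).\label{eq:compare}
\end{gather}
\end{lemma}

\begin{proof}
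For $k\ge s$, let $r=\{2\log\max(1,n/k)\}^{1/2}$ and $I=\{i\notin S:|X_i|\le r\}$. Put $\xi_i=\{1+(X_i^2-r^2)/2\}1\{|X_i|>r\}$. Let $E_k$ be the event that
\[
\sum_{i\notin S}\xi_i\le10k\qquad\text{and}\qquad
\sup_{\theta\in\RR}\sum_{i\in I}e^{\kappa\theta X_i-\kappa\theta^2/2}\le(1+\alpha/4)n .
\]
We first show that $P(E_k^c)\le C/k^2$. For $i\notin S$ and $y\ge0$ we have $P(\xi_i>1+y)\le(k/n)e^{-y}$. So $\EE e^{\xi_i/2}\le1+3k/n$, and the first inequality fails with probability at most $e^{-2k}$.

The second holds almost surely if $k\ge n$. For $k<n$ and $i\notin S$, let
\[
\psi_i(\theta)=e^{\kappa X_i^2/2}e^{-\kappa(\theta-X_i)^2/2}1\{|X_i|\le r\},
\]
so that $\EE\psi_i(\theta)\le1$. The Hilbert norm $\|\psi\|_\circ=\{\int(\psi^2+\psi'^2)\}^{1/2}$ dominates the supremum norm. We have
\[
\|\psi_i\|_\circ\le Cn/k,\qquad \EE\|\psi_i\|_\circ^2\le C\int_0^re^{x^2/2}dx\le Cn/k.
\]
Expanding the fourth power and using independence gives
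\[
\EE\Big\|\sum_{i\notin S}(\psi_i-\EE\psi_i)\Big\|_\circ^4\le Cn(n/k)^3+Cn^2(n/k)^2\le Cn^4/k^2 .
\]
Markov's inequality now yields $P(E_k^c)\le C/k^2$.

Let $\hat k$ be the first $k\in\{s,2s,4s,\dots\}$ for which $E_k$ holds. Then
\[
\EE\,\hat k1\{\hat k>s\}\le\sum_{j\ge1}2^js\,C(2^{j-1}s)^{-2}\le C/s.
\]
From now on take $k=\hat k$. At most $11k$ indices lie outside $I$. Integrating over $g$ in the second inequality of $E_k$, we get
\begin{equation}\label{eq:lin}
\sum_{i\in I}(\ell_i-1)\le\alpha n/4+11k .
\end{equation}

The derivative of $\log(1-u+u\ell_i)$ is at most $\min(\ell_i-1,1/u)$. So the logarithmic derivative of \eqref{eq:u} is at most $-\alpha n/2+22k/u$. Hence $u$ is stochastically smaller than a Gamma variable with shape $22k+1$ and rate $\alpha n/2$. With \eqref{eq:beta}, this proves \eqref{eq:size}.

Next,
\[
\widetilde M(g)=\int_0^1\alpha n(1-u)^{\alpha n-1}\prod_{i\notin S}(1-u+u\ell_i)\prod_{i\in S}\Big\{(1-u)f_0(X_i)+\frac{nu}s\sum_{t\ge1}f_t(X_i)\Big\}du .
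\]
Restricting to $s/n\le u\le2s/n$ gives $\widetilde M(g)\ge\alpha s(1-2s/n)^{\alpha n+n}F(g)\ge e^{-Cs}F(g)$.

The quantity $\widetilde M(g)Q_g(Z_S=z)$ is obtained by keeping the term with label $z_i$ in each brace. The product over $S$ is then at most $\prod_{i\in S}f_{z_i}(X_i)$ times $(1+nu/s)^s\le(1+nu/k)^k$. The product over $I$ is at most $e^{\alpha nu/4+11k}$, by \eqref{eq:lin}. There are at most $10k$ other factors, and each is at most $(2+nu/k)e^{\xi_i}$. The coefficient of $\prod_{i\in S}f_{z_i}(X_i)$ is therefore at most
\[
e^{21k}\int_0^\infty\alpha n\,e^{-\alpha nu/2}(2+nu/k)^{11k}\,du\le e^{Ck},
\]
where we used $(2+y)^{11}\le Ce^{\alpha y/4}$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $Q$ be any data-dependent mixture of posteriors $Q_g$, with mean $\hat\bth$. Then $\EE\sum_{i\notin S}\hat\theta_i^2=o(\varepsilon_n)$. Also, $\EE\,\EE_Q\sum_{i\notin S}\theta_i^2$ is $O(\varepsilon_n)$, and is $o(\varepsilon_n)$ if $\kappa<1$.
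\end{lemma}

\begin{proof}
We have $X_i^2\le2L+(X_i^2-2L)_+$ and $\EE\sum_{i\notin S}(X_i^2-2L)_+\le2s$. By \eqref{eq:moments} and \eqref{eq:size}, there is a variable $R_0\ge0$ with $\EE R_0\le Cs$ such that
\[
\sum_{i\notin S}\hat\theta_i^2\le16L\sum_{i\notin S}p_i^2+R_0,\qquad
\EE_Q\sum_{i\notin S}\theta_i^2\le16L\sum_{i\notin S}p_i+R_0 .
\]
By \eqref{eq:size}, both have expectation $O(\varepsilon_n)$, and the event $\{\hat k>s\}$ contributes $O(L/s+s)$.

On $\{\hat k=s\}$ we have $p_i\le\min(1,\delta e^{\kappa X_i^2/2})$ with $\delta=Cs/n$. For $i\notin S$ and $v=\sqrt{2\log(1/\delta)}$,
\[
\EE\min(1,\delta e^{X_i^2/2})^2\le\delta^2\int_{-v}^ve^{x^2/2}dx+P(|X_i|>v)\le C\delta/v .
\]
So this event contributes $O(s\sqrt L)$ to $\EE\sum_{i\notin S}\hat\theta_i^2$. If $\kappa<1$, then $\EE X_i^2e^{\kappa X_i^2/2}\le C$, and \eqref{eq:moments} shows directly that it contributes $O(s)$ to the posterior second moment.
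\end{proof}

For the coordinates in $S$, define
\[
Y=\kappa\sum_{i\in S:\,z_i=0}X_i^2,\qquad V=\kappa\sum_{i\in S:\,z_i\ne0}\frac{(X_i-m_{z_i})^2}{\tau_{z_i}} .
\]
The conditional laws in Section 3.1 give $\EE_Q\|\bth_S-X_S\|^2\le\{\EE_Q(Y+V)+s\}/\kappa$. By Jensen's and Minkowski's inequalities,
\begin{equation}\label{eq:signal}
\EE\|\hat\bth_S-\bth_S^\ast\|^2\le\EE\,\EE_Q\|\bth_S-\bth^\ast_S\|^2\le
\bigg(\sqrt{\frac{\EE\,\EE_Q(Y+V)+s}{\kappa}}+\sqrt s\bigg)^2 .
\end{equation}

\subsection*{Proof for Lemma \ref{lem:cost}}

Note that $\prod_{i\in S}f_{z_i}(X_i)=e^{-H(z,g)/2}\prod_{i:z_i\ne0}w_{z_i}$. Let $(z_\ast,g_\ast)$ minimize $H$. Since $H$ does not involve the weights, we may give $g_\ast$ equal weights.

For empirical Bayes, \eqref{eq:compare} gives $\widetilde M(\hat g)\ge\widetilde M(g_\ast)/2\ge e^{-Cs-H_\ast/2}$. Summing the second bound in \eqref{eq:compare} over $z$ yields $\EE_Qe^{\Delta/2}\le(T+1)^se^{C\hat k}$. By Jensen's inequality $\EE_Q\Delta\le C\hat k$, and $\EE\hat k\le Cs$.

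For hierarchical Bayes, put $R=1+\max_{i\in S}|X_i|$. In $g_\ast$ we may take each free center to be its cluster mean. We may take each $\tau_t$ to be the larger of $1$ and $\kappa$ times the mean squared deviation from the center, pooled over clusters for $\GG_T^\com$. Unused centers and variances are set to zero. Then $|m_t|\le R$, $\sigma_t\le R$ and $V\le s$.

Consider the slabs $g'\in\GG$ with $|m_t'-m_t|\le1$, $\sigma_t\le\sigma'_t\le\sigma_t+1$ and $w'_t\ge1/(2T)$ for all $t$. They have $\Lambda$-mass at least $cR^{-4T}$. They satisfy $\tau_t\le\tau'_t\le3\tau_t$, and so $H(z_\ast,g')\le H_\ast+Cs$. Therefore
\[
\int\widetilde M\,d\Lambda\ge R^{-4T}e^{-Cs-H_\ast/2}.
\]
As before, $\EE_Qe^{\Delta/2}\le R^{4T}e^{C\hat k}$. Jensen's inequality and $\EE\log R\le\log(1+B+\sqrt s)$ finish the proof. \qed

\subsection*{Proof for Theorem \ref{thm:main}: Upper Bounds}

For each family $\rho\ge c(L+b)$, so Lemma~\ref{lem:cost} gives $\EE\,\EE_Q\Delta=o(s\rho)$. No change of $(z,g)$ within the family can lower $H$ by more than $\Delta(z,g)$. We apply this to a few changes, similar to the split and merge steps of \citet{U}.

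Doubling every $\tau_t$ lowers $H$ by at least $V/2-s\log2$. Hence $V\le2\Delta+2s$. Put $U=\sum_{i\in S}X_i^2/B^2$, so that $\EE U\le2s$. By \eqref{eq:signal} and Lemma~\ref{lem:null}, all the upper bounds follow once we show that, for every $(z,g)$,
\begin{equation}\label{eq:Y}
(1-1/L)\,Y\le s\rho+\Delta+U+s\log L .
\end{equation}
Let $n_t$ be the number of labels equal to $t$, and let $q=n_0/s$.

\medskip\noindent\emph{Common variance.} Assign all of $S$ to a component with $m=0$ and $\tau=B^2$. This gives $H_\ast\le s(2L+2b)+U$, and $Y\le H=H_\ast+\Delta$ proves \eqref{eq:Y}.

\medskip\noindent\emph{Free centers and variances.} Order the components so that $n_1\le\dots\le n_T$. First, merge clusters $0$ and $1$ into a component with $m=0$ and $\tau=B^2$. This gives
\[
Y\le\Delta+U+2Ln_0+2b(n_0+n_1).
\]
Alternatively, merge clusters $1$ and $2$ into such a component, and give the freed component to cluster $0$, with $m=0$ and $\tau=L$. This gives
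\[
(1-1/L)Y\le\Delta+U+s\log L+2Ln_0+2b(n_1+n_2).
\]
Now $n_1\le(s-n_0)/T$ and $n_1+n_2\le2(s-n_0)/T$. So \eqref{eq:Y} holds with $\rho$ replaced by $2Lq+2b\varphi_\free(q)$, where
\[
\varphi_\free(q)=\min\Big\{q+\frac{1-q}T,\ \frac{2(1-q)}T\Big\}.
\]
The function $2Lq+2b\varphi_\free(q)$ increases up to $q=1/(T+1)$ and is linear afterwards. Its maximum is at $q=1/(T+1)$ or $q=1$, and equals $\rho_\free$.

\medskip\noindent\emph{Centers at zero.} Replace each $\tau_t$ by $\min(\tau_t,B^2)$, which raises $H$ by at most $U$. Order the components so that $\tau_1\le\dots\le\tau_T$. Put $d_0=\log\tau_1$ and $d_t=\log(\tau_{t+1}/\tau_t)$ for $1\le t<T$. Then $\sum_{t=0}^{T-1}d_t\le2b$.

For $t=0$, move cluster $0$ to component $1$ and multiply $\tau_1$ by $L$. For $1\le t<T$, move cluster $t$ to component $t+1$, and give the freed component to cluster $0$ with $\tau=L$. For each $t$ we obtain
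\[
(1-1/L)Y\le\Delta+U+s\log L+2Ln_0+n_td_t .
\]
With the convention $1/0=\infty$, the Cauchy--Schwarz inequality gives
\[
\min_{0\le t<T}n_td_t\le\frac{2b}{\sum_{t=0}^{T-1}1/n_t}\le2bs\,\varphi_\cen(q),\qquad
\varphi_\cen(q)=\Big\{\frac1q+\frac{(T-1)^2}{1-q}\Big\}^{-1}.
\]
It remains to check that
\begin{equation}\label{eq:var}
\max_{0\le q\le1}\{2Lq+2b\varphi_\cen(q)\}=\rho_\cen .
\end{equation}
The function $\varphi_\cen$ is concave, with slope $-(T-1)^{-2}$ at $q=1$. So the maximum is $2L$ when $b\le(T-1)^2L$. Otherwise, with $b'=b-T(T-2)L$, the derivative vanishes at
\[
q=\frac{L+b}{\sqrt{b'}\,\{(T-1)\sqrt b+\sqrt{b'}\}}\in(0,1),
\]
and substitution gives \eqref{eq:cen}.

Finally, $\varphi_\cen(q)\le\min\{q,(1-q)/(T-1)^2\}\le\varphi_\free(q)\le1$. This proves the ordering $\rho_\cen\le\rho_\free\le\rho_\com$. \qed

\subsection*{Proof for Theorem \ref{thm:main}: Lower Bounds}

By passing to subsequences, assume that $b/L$ converges in $[0,\infty]$. Fix $\gamma\in(0,1/2)$; it will be taken arbitrarily small.

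Each vector constructed below splits $S$ into finitely many groups of equal entries. Group $j$ has size $\pi_js+O(1)$ for a fixed $\pi_j>0$. Group $0$, the \emph{low group}, has the value $x_0>0$ given by
\[
a:=\kappa x_0^2=(1-\gamma)(2L+\eta),
\]
where $\eta\ge0$ will be chosen. The other groups are called \emph{far}. Call $i\in S$ \emph{quiet} if $|e_i|\le\sqrt{x_0}$. Since $x_0\to\infty$, all but $o_P(s)$ indices of $S$ are quiet. Call a slab \emph{blind} if
\[
h(x)\le e^{-(1-\gamma/2)\eta/2}\qquad\text{for all }|x|\le2x_0 .
\]

Suppose that $Q(g\text{ is blind})\to1$ in probability. A quiet member of the low group has $\kappa X_i^2\le(1-\gamma/2)(2L+\eta)$. On the event $\{\hat k=s\}$, whose probability tends to one, \eqref{eq:moments} and \eqref{eq:size} give
\[
Q(Z_i\ne0)\le Ce^{-\gamma L/2}+Q(g\text{ is not blind})=o_P(1),
\]
uniformly over these indices. By \eqref{eq:moments}, also $|\hat\theta_i|=o_P(x_0)$ uniformly. Therefore
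\begin{equation}\label{eq:loss}
\|\hat\bth-\bth^\ast\|^2\ge(1-o_P(1))\,(1-\gamma)\,\pi_0s\,(2L+\eta)/\kappa .
\end{equation}
By Markov's inequality, a posterior draw vanishes on all but $o_P(s)$ members of the low group. So it too obeys \eqref{eq:loss}, under the joint law of the data and the draw. All the lower bounds will follow if we can force blindness with $\pi_0(2L+\eta)/\rho$ arbitrarily close to $1$.

With $\eta=0$ every slab is blind. Taking $\pi_0=1$, which is allowed because $\kappa B^2\ge2L$, gives the value $2L$. This settles the case $b/L\to0$.

From now on $L=O(b)$. We will have $\eta=O(b)$, so that $x_0=O(\sqrt b)\le B$. By Lemma~\ref{lem:cost}, $Q(\Delta>\delta sb)\to0$ in probability for every $\delta>0$. It is thus enough to find $\delta>0$ such that, with probability tending to one,
\begin{equation}\label{eq:goal}
\text{every $(z,g)$ with $\Delta(z,g)\le\delta sb$ has $g$ blind.}
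\end{equation}
Costs are nonnegative, so we may discard the indices that are not quiet when bounding $H$ from below. All error terms below are uniform in $(z,g)$.

\medskip\noindent\emph{Common variance.} Take $\eta=2b$ and $\pi_0=1-\gamma$. Use $T+1$ far groups of equal proportions, at the values $jB/(T+1)$ for $1\le j\le T+1$. One of these values is at distance at least $B/(2T+2)$ from all $T$ centers. Each quiet member of that group costs at least $cB^2/\tau$ under every label, where $\tau$ is the common value of the $\tau_t$.

We saw that $H_\ast\le s(2L+2b)+U=O_P(sb)$. Hence, with probability tending to one, $\Delta\le sb$ forces $\tau\ge B^2/b^2$. Then $h\le be^{-b}$, which proves \eqref{eq:goal}. Here $\pi_0(2L+\eta)=(1-\gamma)\rho_\com$.

\medskip\noindent\emph{Free centers and variances.} Take $\eta=4b$, far values $jB/T$ for $1\le j\le T$, and all $\pi_j=1/(T+1)$. Put $N=s/(T+1)$. Assign the low group to the point mass, and each far group to its own component with the correct center and $\tau=1$. This shows that
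\begin{equation}\label{eq:ref}
H_\ast\le N(2LT+a)+o_P(sb).
\end{equation}

Call a component \emph{wide} if $\tau_t>B^2/b^2$, and \emph{narrow} otherwise. A narrow component \emph{serves} a group if its center is within $B/(3T)$ of the group's value. It can serve at most one group. The cost of a quiet index is at least
\begin{itemize}
\item $2L$ in a narrow component that serves its group;
\item $cb^2$ in any other narrow component;
\item $2L+2b-2\log b$ in a wide component;
\item $cb^2$ at the point mass if its group is far, and $a-o(b)$ there if it is low.
\end{itemize}

Suppose that some component is wide. Then at least two of the $T+1$ groups are not served. If two far groups are not served, then
\[
H/N\ge2LT+4b+\min(a,2L)-o_P(b).
\]
If the low group and a far group are not served, then
\[
H/N\ge2LT+2b+\min(a,2L+2b)-o_P(b).
\]
Since $2L+4b-a\ge4\gamma b$ and $2b\ge4\gamma b$, comparison with \eqref{eq:ref} gives $\Delta\ge4\gamma bN-o_P(sb)$ in both cases.

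Suppose next that all components are narrow and one serves the low group. Then some far group is not served, and $H\ge csb^2$ with probability tending to one.

In the remaining case, all components are narrow and none serves the low group. Then $h(x)\le e^{-cb^2}$ for $|x|\le2x_0$, so $g$ is blind. This proves \eqref{eq:goal}, with $\pi_0(2L+\eta)=(2L+4b)/(T+1)$. Together with the value $2L$ obtained above, this gives $\rho_\free$.

\medskip\noindent\emph{Centers at zero.} Fix $q\in(0,1)$ and put
\[
\pi_0=(1-\gamma)q,\qquad \pi_1=\dots=\pi_{T-1}=\frac{(1-\gamma)(1-q)}{T-1},\qquad \pi_T=\gamma .
\]
Let
\[
D=\frac{2b}{\sum_{j=0}^{T-1}1/\pi_j}=2(1-\gamma)b\,\varphi_\cen(q),\qquad
\lambda_0=0,\qquad \lambda_{j+1}=\lambda_j+D/\pi_j\quad(0\le j<T).
\]
Then $\lambda_T=2b$. Give the far group $j$ the value $e^{\lambda_j/2}\le B$, and take $\eta=\lambda_1$. Assign the low group to the point mass and group $j\ge1$ to a component with $\tau=e^{\lambda_j}$. This shows that
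\begin{equation}\label{eq:ref2}
H_\ast\le s\Big\{\pi_0a+\sum_{j=1}^T\pi_j(2L+\lambda_j)\Big\}+o_P(sb).
\end{equation}

The \emph{level} of component $t$ is the largest $l\in\{0,\dots,T\}$ with $\log\tau_t\ge\lambda_l-2\log b$. If no component has level $0$, then $h\le be^{-\eta/2}$. As $\eta$ is a fixed positive multiple of $b$, the slab is then blind.

Otherwise some level $j_0\in\{1,\dots,T\}$ has no component. A quiet member of a far group $j$ costs at least $cb^2$ at the point mass or in a component of level below $j$. It costs at least $2L+\lambda_l-2\log b$ in a component of level $l\ge j$.

If $j_0=T$, it follows that $H\ge csb^2$ with probability tending to one. If $j_0<T$, compare the groups with their shares in \eqref{eq:ref2}, up to $o_P(sb)$. Every far group costs at least its share, and group $j_0$ exceeds its share by at least $s\pi_{j_0}(\lambda_{j_0+1}-\lambda_{j_0})=sD$. The low group saves at most
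\[
s\pi_0(a-2L)_+\le(1-\gamma)s\pi_0\eta=(1-\gamma)sD.
\]
Hence $\Delta\ge\gamma sD-o_P(sb)$, which proves \eqref{eq:goal}.

Here $\pi_0(2L+\eta)=(1-\gamma)\{2Lq+2b\varphi_\cen(q)\}$. Since $L/b$ converges, \eqref{eq:var} shows that suitable fixed $q$ and $\gamma$ bring its ratio to $\rho_\cen$ arbitrarily close to $1$. \qed

\subsection*{Proof for Theorem \ref{thm:fixed}}

Put $\tau=1+\kappa\sigma^2$. The centers and labels that attain $W_T(\bth^\ast)$ show that
\[
H_\ast\le s(2L+\log\tau)+2W_T(\bth^\ast)+2\|e_S\|^2 .
\]
Since $Y+V\le H_\ast+\Delta$, the upper bound follows from Lemma~\ref{lem:cost}, Lemma~\ref{lem:null} and \eqref{eq:signal}.

For the converse, take any $g\in\GG_T^\sigma$ and draw $(Z,\bth)$ from $Q_g$. If $Z_i=0$, then $\theta_i-\theta_i^\ast=-\theta_i^\ast$, and we put $\zeta_i=0$. Otherwise
\[
\theta_i-\theta^\ast_i=-(\theta^\ast_i-m_{Z_i})/\tau+(1-1/\tau)e_i+\zeta_i,
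\]
where $\zeta_i$ is centered normal with variance at most $1/\kappa$. Hence
\[
\|\bth-\bth^\ast\|\ge\sqrt{W_T(\bth^\ast)}\big/\tau-\|e_S\|-\|\zeta_S\| .
\]
The last two terms are $O_P(\sqrt s)$, however $g$ depends on the data. \qed

\subsection*{Proof for Theorem \ref{thm:bic}}

The lower bound is \eqref{eq:loss} with $\eta=0$ and $\pi_0=1$. That argument applies to every data-dependent slab, whatever its number of components.

For the upper bound, let $Q=Q_{\hat g}$. Construct $g'\in\GG_{\hat T+1}$ from $\hat g$ by halving every weight, doubling every $\tau_t$, and adding a component with weight $1/2$, $m=0$ and $\tau=L$. By the choice of $(\hat T,\hat g)$ and \eqref{eq:compare},
\[
\widetilde M(\hat g)\ge e^{-\nu_n-Cs}F(g').
\]
Write $f_t$ and $f'_t$ for the functions attached to $\hat g$ and $g'$. Let $\chi$ be an injective map from $\{0,\dots,\hat T\}$ to $\{0,\dots,\hat T+1\}$. The second bound in \eqref{eq:compare} gives
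\[
\EE_Q\prod_{i\in S}\frac{f'_{\chi(Z_i)}(X_i)}{f_{Z_i}(X_i)}\le\frac{e^{C\hat k}F(g')}{\widetilde M(\hat g)}\le e^{C\hat k+\nu_n},
\]
where $C$ does not depend on $\hat T$. For $t\ge1$ with $w_t>0$,
\[
\log\frac{f'_t(x)}{f_t(x)}=\frac{\kappa(x-m_t)^2}{4\tau_t}-\frac32\log2,\qquad
\log\frac{f'_{\hat T+1}(x)}{f_0(x)}=\Big(1-\frac1L\Big)\frac{\kappa x^2}2-L-\log(2\sqrt L).
\]
Apply Jensen's inequality twice. Taking $\chi$ to be the identity gives $\EE_QV\le C\hat k+4\nu_n$. Taking $\chi(0)=\hat T+1$ and $\chi(t)=t$ otherwise gives
\[
(1-1/L)\,\EE_QY\le2sL+s\log L+C\hat k+2\nu_n .
\]
So $\EE\,\EE_Q(Y+V)\le(2+o(1))\varepsilon_n$, uniformly over $\Theta(s,\infty)$. Now \eqref{eq:signal} and Lemma~\ref{lem:null} complete the proof. \qed

\end{document}
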